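# The Capacity of a Label Hierarchy in Invariance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance Learning (IL) removes spurious correlations by comparing domains. To save annotation, Toyota and Fukumizu proposed to label one domain with the $K$ target classes and the others with coarse classes only. Their theory covers variable selection and leaves nonlinear features aside. We determine how far this framework can go with unrestricted features, at the population level and under the cross entropy loss.

The answer depends on one integer $r$, which we compute for arbitrary label maps. For $n$ additional domains that share $m$ coarse classes, $r=1+n(m-1)+\min\{n,m-1\}$. If the input has a continuous coordinate, exact invariance of the coarse labels raises the optimal training risk by at most $\log\min\{K,r\}$, whatever the domains are, and this bound is sharp. Suppose also that the spurious correlation has full rank and the class probabilities are bounded away from zero. Then some choice of domains forces the invariant predictor if and only if $r\ge K$. Below this threshold, both cross-validation methods of Toyota and Fukumizu prefer a spurious decision tree to the invariant predictor. At or above it, we construct domains and a validation criterion that single out the invariant predictor among all predictors.

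## 1 Introduction

A classifier may reach a low training risk by using the background of an image instead of the object in it, and then fail when the background changes. Invariance Learning (IL) [3, 4] guards against this by admitting only features whose relation to the label is the same in several domains.

Labeling several domains is expensive when there are many classes. Toyota and Fukumizu [1] therefore use the target label in a single domain and impose invariance on a coarser label in the others. Their motivating example replaces 10,001 classes by the question of whether an image contains a bird. They also give two methods of cross-validation (CV), and prove them correct when features are subsets of coordinates and each spurious candidate is exposed by some additional domain.

Invariance of the coarse label is only a necessary condition for invariance of the target label. We ask how much spurious information this condition can remove when the feature map is unrestricted. We allow the most favorable additional domains, so the limits we obtain cannot be avoided by assuming that the domains are more diverse.

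The limit turns out to be an explicit function of the label maps. For 10,001 classes, under the three conditions stated in Section 2.3, a shared binary label needs exactly 9,999 additional domains. If each domain may use its own binary label, exactly 5,000 are needed. With the target label, one is enough.

Our contributions, all at the population level, are the following.

- For inputs with a continuous coordinate, the largest amount of spurious information that coarse invariance can remove is exactly $\log\min\{K,r\}$ (Theorem 3.1). The label maps may differ between domains and need not be nested.
- If the spurious correlation also has full rank and $r<K$, the constrained problem misses the invariant predictor for every choice of domains (Theorem 3.2). Both CV methods of [1] can then be misled as well.
- If the class probabilities are bounded away from zero and $r\ge K$, there are domains for which the constrained problem succeeds over all measurable features (Theorem 3.3). The proof gives a validation criterion that uses only coarse labels in these domains.

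## 2 Invariance Learning with coarse labels

**Notations.** We write $[k]=\{1,\dots,k\}$. The input is $X=(X_1,X_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ and the label is $Y\in[K]$, with $K\ge2$. Let $\mathcal P_K$ be the probability simplex and $T_k=\{v\in\mathbb R^k:\sum_i v_i=0\}$. Unmarked norms are Euclidean norms or the induced operator norms. A *predictor* is a Borel map $f$ from inputs to $\mathcal P_K$, and its risk in a domain $P^e$ is $\mathcal R^e(f)=\mathbb E^e[-\log f_Y(X)]$. A *feature* is a Borel map from inputs to a Euclidean space. A *tree feature* takes finitely many values, and each of its level sets is a finite union of boxes (products of intervals).

### 2.1 Review of the o.o.d. problem

Let $P^*$ be the training domain and $\mu$ its input law. Entropies and unmarked expectations refer to $P^*$. Put
$$p^*(x)=P^*(Y=\cdot\mid X=x),\qquad p^I(x)=P^*(Y=\cdot\mid X_1=x_1),\qquad \beta=H(Y\mid X_1).$$
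As in [1, Section 3.4], the set $\mathcal E$ of domains consists of the laws that have the same $(X_1,Y)$-marginal as $P^*$. We also require their input laws to be absolutely continuous with respect to $\mu$, so that risks do not depend on versions of conditional probabilities.

The out-of-distribution (o.o.d.) risk is $\mathcal R^{o.o.d.}(f)=\sup_{P^e\in\mathcal E}\mathcal R^e(f)$. The invariant predictor $p^I$ has risk $\beta$ in every domain. In the domain $P^0(dx,y)=\mu(dx)p^I_y(x)$, every predictor satisfies
$$\mathcal R^0(f)=\beta+\mathbb E\,\mathrm{KL}\big(p^I(X)\,\|\,f(X)\big).$$
Hence $p^I$ is the unique minimizer of the o.o.d. risk up to $\mu$-null sets. This argument is standard [1, 4].

### 2.2 The constrained problem

We are given $n\ge1$ additional domains $P^1,\dots,P^n\in\mathcal E$. In domain $e$ we observe $X$ and $Z_e=g_e(Y)$, where $g_e:[K]\to[m_e]$ is surjective and $2\le m_e\le K$. Define $G_e:\mathbb R^K\to\mathbb R^{m_e}$ by $(G_ep)_z=\sum_{g_e(y)=z}p_y$.

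The best predictor based on a feature $\Phi$ in the training domain is $f_\Phi(X)=P^*(Y=\cdot\mid\Phi(X))$. Its training risk is $H(Y\mid\Phi)$. We study the problem
$$V=\inf_{\Phi\in\mathcal I_{ad}}H(Y\mid\Phi),\tag{1}$$
where
$$\mathcal I_{ad}=\big\{\Phi:\ P^e(Z_e=\cdot\mid\Phi(X))=G_ef_\Phi(X)\quad P^e\text{-a.s. for all }e\in[n]\big\}.$$
For a shared label map, this is problem (3) of [1] with the training domain included in the comparison, which costs no annotation. Leaving it out only enlarges $\mathcal I_{ad}$, so our negative results apply to that version too.

The projection onto $X_1$ belongs to $\mathcal I_{ad}$, so $H(Y\mid X)\le V\le\beta$. The spurious information in the training domain is $\beta-H(Y\mid X)$, and the constraint removes the amount $V-H(Y\mid X)$. We say that the domains *identify* $p^I$ if $V=\beta$ and every minimizer of (1) has $f_\Phi=p^I$ almost everywhere.

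### 2.3 The rank of the label maps

Let $U_e\subset T_K$ consist of the vectors that are constant on each class $g_e^{-1}(z)$. It has dimension $m_e-1$. Define
$$\nu=\min_{J\subset[n]}\Big(n-|J|+\dim\sum_{e\in J}U_e\Big),\qquad r=1+\sum_{e=1}^n(m_e-1)+\nu.\tag{2}$$
If all domains share one map with $m$ classes, then $\nu=\min\{n,m-1\}$.

We use three conditions on the training domain.

- **(A) Continuous coordinate.** Some coordinate of $X$ has a law without atoms.
- **(B) Full rank.** The matrix $\Sigma(X_1)=\mathrm{Cov}(p^*(X)\mid X_1)$ has rank $K-1$ with positive probability.
- **(C) Overlap.** For some $c>0$, we have $p^*_y(x)\ge c$ for all $y$ and $\mu$-almost all $x$.

Condition (B) does not require $X_2$ to have high dimension. One Gaussian coordinate can be enough, as Section 5 shows.

## 3 Capacity and hyperparameter selection

### 3.1 How much coarse invariance can remove

**Theorem 3.1 (Capacity).** *Assume (A). For any additional domains and any $\eta>0$, there is a tree feature $\Phi\in\mathcal I_{ad}$ with*
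$$H(Y\mid\Phi)\le H(Y\mid X)+\log r+\eta.$$
*Moreover, for every family of label maps,*
$$\sup\big\{V-H(Y\mid X)\big\}=\log\min\{K,r\},$$
*where the supremum runs over training domains satisfying (A) and over additional domains.*

The proof is in Appendix A. Since $r\le1+\sum_em_e$, removing $I$ nats of spurious information requires at least $\exp(I)-1$ coarse classes in total. This holds for every training domain with a continuous coordinate.

### 3.2 The exact threshold

Let $\kappa(X_1)$ be the least eigenvalue of $\Sigma(X_1)$ on $T_K$, and put $\gamma=\mathbb E[\kappa(X_1)^2]/4$. This number depends only on the training domain, and it is positive under (B). We write $\mathcal R^e_g(f)$ for the cross entropy risk, in domain $e$, of the prediction of $g(Y)$ induced by $f$.

**Theorem 3.2 (Below the threshold).** *Assume (A), (B) and $r<K$. For any additional domains and any $\eta>0$, there is a tree feature $\Phi\in\mathcal I_{ad}$ such that*
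$$H(Y\mid\Phi)\le\beta-\gamma+\eta,\qquad \mathcal R^e_{g_e}(f_\Phi)=\mathcal R^*_{g_e}(f_\Phi)\quad(e\in[n]).$$
*In particular, $V\le\beta-\gamma$, and no feature with training risk below $V+\gamma$ gives an o.o.d. optimal predictor.*

No test on the available data can show that this feature is non-invariant for the *target* label. To see this, draw $(X,Z_e)$ from $P^e$ and redraw $Y$ from $P^*(Y\mid\Phi(X),Z_e)$. The observed laws do not change, and since $\Phi\in\mathcal I_{ad}$, the new conditional law of $Y$ given $\Phi$ is $f_\Phi$ in every domain.

**Theorem 3.3 (At or above the threshold).** *Assume (C) and $r\ge K$. There are domains $P^1,\dots,P^n\in\mathcal E$ and polynomial maps $\Lambda_e:\mathcal P_K\to\mathbb R^{m_e}$ of degree at most two with the following property. The criterion*
$$\mathcal S(f)=\mathcal R^*(f)+\sum_{e=1}^n\Big(\mathbb E^e\big[\Lambda_e(f(X))_{Z_e}\big]-\mathbb E\big[\Lambda_e(f(X))_{Z_e}\big]\Big)\tag{3}$$
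*satisfies $\mathcal S(p^I)=\beta$ and, for every predictor $f$,*
$$\mathcal S(f)\ge\beta+\frac c4\,\mathbb E\|f(X)-p^I(X)\|^2.\tag{4}$$
*Moreover, $\mathcal S(f_\Phi)=H(Y\mid\Phi)$ for every $\Phi\in\mathcal I_{ad}$, so these domains identify $p^I$. The maps $\Lambda_e$ depend only on the label maps and on $c$.*

The proofs are in Appendices B and C. The domains in Theorem 3.3 are built from $P^*$ and the split $(X_1,X_2)$, like those in [1, Appendix D]. Their role is to show that Theorems 3.1 and 3.2 cannot be improved.

Some overlap is necessary. If every $Z_e$ is a function of $X_1$, then the identity feature belongs to $\mathcal I_{ad}$, and $V=H(Y\mid X)$ for any number of domains.

The two terms of (2) have different origins. Domain $e$ imposes $m_e-1$ equations on each level set of $\Phi$. These equations are quadratic, and the level sets must together make up the whole input space. This rules out $\nu$ further directions that a count of equations would miss.

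**Corollary 3.4 (Number of domains).** *Assume (A), (B) and (C). Additional domains that identify $p^I$ exist if and only if $r\ge K$. In particular:*

*(i) For a shared label map with $m$ classes, the least number of additional domains is*
$$\max\Big\{\Big\lceil\frac{K-m}{m-1}\Big\rceil,\ \Big\lceil\frac{K-1}{m}\Big\rceil\Big\}.$$

*(ii) If only $m_1,\dots,m_n$ are prescribed, suitable label maps and domains exist if and only if $m_1+\dots+m_n\ge K-1$.*

*Proof.* The first claim combines Theorems 3.2 and 3.3. In case (i), $r-1=\min\{nm,(n+1)(m-1)\}$.

In case (ii), necessity follows from $\nu\le n$. For sufficiency, let $\{e\}$ be a class of $g_e$ for each $e\le\min\{n,K-1\}$. The centered indicators of these singletons are linearly independent, so $\nu=\min\{n,K-1\}$. If $n\le K-1$, then $r=1+\sum_em_e$. Otherwise $r\ge1+\nu=K$. ∎

### 3.3 Theoretical analysis of cross-validation

Suppose that the domains share one map $g$. The label marginal is the same in all domains, so [1, Theorem 3.1] shows that the population criteria of Methods I and II are
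$$\mathcal R^{I}(f)=\max\Big\{\mathcal R^*(f),\ \max_e\mathcal R^e_g(f)\Big\},$$
$$\mathcal R^{II}(f)=\mathcal R^*(f)+\max\Big\{0,\ \max_e\mathcal R^e_g(f)-\mathcal R^*_g(f)\Big\}.$$

**Corollary 3.5 (Hyperparameter selection).**

*(i) Assume (A), (B) and $r<K$. For any additional domains, there is a tree feature $\Phi$ such that Methods I and II both strictly prefer $f_\Phi$ to $p^I$, although $f_\Phi$ has strictly larger o.o.d. risk.*

*(ii) Assume (C) and $r\ge K$, and take the domains of Theorem 3.3. For every family $(f_\lambda)$ of predictors that contains $p^I$,*
$$\operatorname*{argmin}_\lambda\mathcal S(f_\lambda)=\operatorname*{argmin}_\lambda\mathcal R^{o.o.d.}(f_\lambda).$$

*Proof.* For (i), apply Theorem 3.2 with $\eta<\gamma$. Each of $f_\Phi$ and $p^I$ has the same coarse risk in the additional domains as in the training domain. Since $\mathcal R^*_g\le\mathcal R^*$, both criteria reduce to $\mathcal R^*$ on these two predictors. We have $\mathcal R^*(f_\Phi)<\beta$, so $f_\Phi$ is preferred, and it differs from $p^I$ on a set of positive measure. Part (ii) follows from (4) and Section 2.1. ∎

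Thus, below the threshold, no choice of domains extends the guarantees of [1, Theorems 3.2 and 3.3] to arbitrary nonlinear candidates.

Every term of (3) is the mean of an observed quantity. For a fixed finite family in (ii), the law of large numbers shows that the held-out version of $\mathcal S$ selects an o.o.d. optimal candidate with probability tending to one.

## 4 Related work

**Label hierarchy.** The closest work is [1], whose guarantees concern variable selection. The same authors later proved o.o.d. optimality of fully labeled IL for continuous features [2]. They assume that every such feature invariant on the training domains is invariant on all domains. Theorem 3.3 obtains o.o.d. optimality from finitely many domains without that assumption. Gu, Liao and Cai [9] use auxiliary labels to identify transferable factors, under a rank condition in a linear factor model.

**Number of domains.** For linear models with target labels in all domains, the bounds of [3, 5, 7] grow with the input dimension or the spurious dimension $d_s$. Wang et al. [8] show that $k$ classes reduce the count to $\lceil d_s/k\rceil+1$ in a linear Gaussian model. Failures of IL beyond the linear theory are given in [5, 6]. Our threshold is exact, holds for all measurable features, and does not involve the input dimension. Wald et al. [7] proposed model selection by calibration across domains. The correction in (3) is a signed calibration error with specially chosen weights.

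**Perfect privacy.** Rassouli, Rosas and Gündüz [10] study what can be disclosed under linear constraints on a posterior. We borrow two of their devices: perturbation along a null vector [10, Proposition 1], and the entropy bound at vertices of a polytope [10, Corollary 1.2]. Replacing randomization by a partition of an atomless space goes back to Dvoretzky, Wald and Wolfowitz [11]. The new steps here are the reduction of the nonlinear invariance constraint to $r-1$ linear equations, and the dual certificate (4), which shows that this count is optimal.

## 5 Examples

**Noisy copy of the label.** Let $Y$ be uniform on $[K]$ and let $0<\delta<1$. Let $X_2=Y$ with probability $1-\delta$, and otherwise let $X_2$ be an independent uniform label. Let $X_1$ be uniform on $[0,1]$ and independent of $(X_2,Y)$. Then
$$p^*_y(x)=(1-\delta)\mathbf 1\{y=x_2\}+\delta/K,$$
and (A), (B) and (C) hold. The optimal o.o.d. risk is $\log K$. The unconstrained risk minimizer $p^*$ has o.o.d. risk $\log(K/\delta)$.

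**Proposition 5.1.** *In this example, suppose that $r<K$ and take any additional domains. Let $\Phi\in\mathcal I_{ad}$ be finite-valued, with training risk within $\eta$ of the infimum over finite-valued members of $\mathcal I_{ad}$. Then*
$$\mathcal R^{o.o.d.}(f_\Phi)\ge\Big(1-\frac rK\Big)\log\frac1{\delta/K+\sqrt\eta}.$$

The proof is in Appendix D. The excess o.o.d. risk is therefore unbounded as $\delta,\eta\to0$, even when $r=K-1$. With 10,001 classes and ten domains that share a binary label, $r=12$. As $\eta\to0$, the bound then exceeds 99.8% of the o.o.d. risk of $p^*$.

**The data sets of [1].** Three of the four experiments in [1] have $K=3$ and $m=2$, where a single additional domain already gives $r=K$. The remaining one, Synthesized Data 2, has $K=10$, $m=2$ and $n=2$, so $r=4$.

In that experiment, $X_1$ and $X_2$ are independent given $Y$, all entries of $p^I$ are positive, and the laws $Q_y$ of $X_2$ given $Y=y$ are Gaussians with a common variance and distinct means. If $\xi\cdot p^*(x_1,X_2)$ is almost surely a constant $t$, then $\sum_y(\xi_y-t)p^I_yQ_y=0$. The $Q_y$ are linearly independent, so $\xi$ is a constant vector. Hence (B) holds, and Theorem 3.2 applies. The constraint alone therefore cannot identify $p^I$ there. This is consistent with the reported results, which use a small network and a surrogate penalty.

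## 6 Conclusion

For unrestricted features and inputs with a continuous coordinate, coarse labels can remove at most $\log\min\{K,r\}$ nats of spurious information, and this bound is sharp. Under full rank and overlap, $r\ge K$ is exactly the condition for some choice of domains to identify the invariant predictor. Guarantees with fewer coarse classes must use further structure, such as a restricted feature class or a spurious correlation of low rank. Our positive result uses constructed domains, and we have not optimized its finite-sample cost.

## Appendix A. Proof of Theorem 3.1

For a Borel set $B$ of inputs, abbreviate the event $X\in B$ to $B$. If $\mu(B)>0$, put $p_B=P^*(Y=\cdot\mid B)$, and call $B$ *invariant* if
$$P^e(B,\,Z_e=\cdot)=P^e(B)\,G_ep_B\qquad(e\in[n]).$$
A finite-valued feature belongs to $\mathcal I_{ad}$ exactly when its non-null level sets are invariant. Every non-null set determined by $X_1$ is invariant. Sets of $\mu$-measure zero are null in all domains, and we assign them to level sets arbitrarily.

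The *basic measures* are the measures $B\mapsto P^e(B,Y=y)$ for $e\in\{*\}\cup[n]$ and $y\in[K]$. We need two lemmas.

**Lemma A.1 (Linearization).** *Let $C$ be invariant. There are linear combinations $\sigma_1,\dots,\sigma_{r-1}$ of the basic measures, all vanishing on $C$, such that every non-null set on which they all vanish is invariant.*

Here "$\sigma$ vanishes on $B$" means only that $\sigma(B)=0$.

**Lemma A.2 (Splitting).** *Assume (A). Let $A$ be a Borel set and let $t_1,\dots,t_k\ge0$ sum to one. Then $A$ has a partition into $A_1,\dots,A_k$ with $\sigma(A_j)=t_j\sigma(A)$ for every basic measure $\sigma$. If $A$ is a box, each $A_j$ can be taken to be a finite union of boxes.*

We first derive the theorem from the lemmas.

**Proof of the inequality.** By martingale convergence, there is a finite partition of the input space into boxes whose index $I=I(X)$ satisfies $H(Y\mid I)\le H(Y\mid X)+\eta$. Let $A_1,\dots,A_N$ be its non-null boxes, and put $w_i=\mu(A_i)$. Apply Lemma A.1 to the whole space, and consider the polytope
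$$Q=\Big\{\rho\in\mathcal P_N:\ \sum_i\rho_i\,\frac{\sigma_j(A_i)}{w_i}=0\ \text{ for all }j\in[r-1]\Big\}.$$
It contains $w$. It is cut out of the nonnegative orthant by $r$ linear equations, so each vertex has at most $r$ nonzero coordinates. Write $w=\sum_kt_k\rho^k$ as a convex combination of vertices, with all $t_k>0$.

By Lemma A.2, split each $A_i$ into pieces $A_{ik}$ in the proportions $t_k\rho^k_i/w_i$. Set $\Phi=k$ on $B_k=\bigcup_iA_{ik}$. Then $\mu(B_k)=t_k$ and
$$\sigma_j(B_k)=t_k\sum_i\rho_i^k\,\frac{\sigma_j(A_i)}{w_i}=0.$$
Thus $\Phi$ is a tree feature in $\mathcal I_{ad}$. The law of $I$ given $\Phi=k$ is $\rho^k$, so $H(I\mid\Phi)\le\log r$. Therefore
$$H(Y\mid\Phi)\le H(I\mid\Phi)+H(Y\mid I,\Phi)\le\log r+H(Y\mid X)+\eta.$$
Since also $V\le\beta\le\log K$, we obtain $V-H(Y\mid X)\le\log\min\{K,r\}$.

**Proof of sharpness.** We use Theorem 3.3, whose proof does not depend on Theorem 3.1. We also use Rado's theorem in its defect form [13, 14]: for subspaces $U_1,\dots,U_n$ of a finite-dimensional vector space,
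$$\max_{\xi_e\in U_e}\dim\operatorname{span}(\xi_1,\dots,\xi_n)=\min_{J\subset[n]}\Big(n-|J|+\dim\sum_{e\in J}U_e\Big).\tag{5}$$

If $r\ge K$, take the noisy copy of Section 5. Theorem 3.3 gives domains with $V=\log K$, while $H(Y\mid X)\to0$ as $\delta\to0$.

If $r<K$, choose vectors $\xi_e\in U_e$ whose span has dimension $\nu$, and fix a label $y_0$. Since the $\xi_e$ lie in $T_K$, the matrix $(\xi_e(y)-\xi_e(y_0))_{e,y}$ has rank $\nu$. Collect the following labels:

- the label $y_0$;
- $\nu$ labels that index independent columns of this matrix;
- for each $e$, one label from each class of $g_e$ that does not contain $y_0$.

This gives at most $r$ labels. Enlarge the collection to a set $\mathcal Y'$ of exactly $r$ labels. Each $g_e$ remains surjective on $\mathcal Y'$, and the centered restrictions of the $\xi_e$ still span a space of dimension $\nu$. By (5), the number (2) for the restricted maps is at least $r=|\mathcal Y'|$. Apply Theorem 3.3 to the noisy copy supported on $\mathcal Y'$. It gives $V=\log r$, and again $H(Y\mid X)\to0$ as $\delta\to0$. ∎

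**Proof of Lemma A.1.** Let $J$ attain the minimum in (2), and put $\theta_e=P^e(C)/\mu(C)$. Impose the following equations on a set $B$:
$$P^e(B,Z_e=z)=\theta_e\,P^*(B,Z_e=z)\qquad(e\notin J,\ z\in[m_e]),\tag{6}$$
$$P^e(B,Z_e=z)=(G_ep_C)_z\,P^e(B)\qquad(e\in J,\ z\in[m_e-1]),\tag{7}$$
$$\xi\cdot\big(P^*(B,Y=\cdot)-\mu(B)p_C\big)=0\qquad\Big(\xi\text{ in a basis of }\sum_{e\in J}U_e\Big).\tag{8}$$
Each is linear in the basic measures and holds for $B=C$. Their number is
$$\sum_e(m_e-1)+n-|J|+\dim\sum_{e\in J}U_e=r-1.$$

Suppose that a non-null set $B$ satisfies them. For $e\notin J$, summing (6) over $z$ gives $P^e(B)=\theta_e\mu(B)$. Then (6) is the required equation for domain $e$.

For $e\in J$, equation (8) says that $p_B-p_C$ is orthogonal to $U_e$. It is also orthogonal to the constant vectors, so $G_ep_B=G_ep_C$. Equation (7) extends to $z=m_e$ by summation, and gives the required equation. ∎

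**Proof of Lemma A.2.** Stromquist and Woodall [12] proved the following. For finitely many atomless probability measures on an interval and any $t\in[0,1]$, some finite union of intervals has measure $t$ under each of them.

Restrict the basic measures to $A$ and project them onto the coordinate in (A). The projections are atomless, by absolute continuity. Identify $\mathbb R$ with $(0,1)$ by an increasing homeomorphism, and apply the theorem to the nonzero projections after normalization. This cuts off $A_1$. Repeat on the remainder with the remaining weights renormalized. ∎

## Appendix B. Proof of Theorem 3.2

If $p+d$ and $p-d$ are probability vectors, Pinsker's inequality gives
$$H(p)-\frac{H(p+d)+H(p-d)}2=\frac{\mathrm{KL}(p+d\,\|\,p)+\mathrm{KL}(p-d\,\|\,p)}2\ge\frac{\|d\|_1^2}{2}.\tag{9}$$

**Step 1: splitting one cell.** Take finite partitions of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$ into boxes. Let $C$ be a non-null set of inputs given by one box for $X_1$, and let $A$ range over the non-null product boxes inside $C$. Put
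$$\Sigma_C=\sum_A\frac{\mu(A)}{\mu(C)}(p_A-p_C)(p_A-p_C)^\top,$$
and let $\kappa_C$ be its least eigenvalue on $T_K$.

The set $C$ is invariant, so Lemma A.1 provides $\sigma_1,\dots,\sigma_{r-1}$. We use the same set $J$ for all cells. For $\xi\in T_K$, put $h(A)=\xi\cdot(p_A-p_C)/\sqrt2$. The conditions
$$\sum_Ah(A)\,\sigma_j(A)=0\qquad(j\in[r-1])$$
are $r-1<K-1$ homogeneous linear equations in $\xi$. Choose a solution with $\|\xi\|=1$. The simplex has diameter $\sqrt2$, so $|h(A)|\le1$.

Split each $A$ in the proportions $(1\pm h(A))/2$ by Lemma A.2, and collect the pieces into two sets $C_+$ and $C_-$. Since $\sum_A\mu(A)h(A)=0$, we have
$$\mu(C_\pm)=\frac{\mu(C)}2,\qquad\sigma_j(C_\pm)=0,\qquad p_{C_\pm}=p_C\pm\frac{\Sigma_C\,\xi}{\sqrt2}.$$
Both sets are invariant. By (9), the split lowers the conditional entropy on $C$ by at least $\|\Sigma_C\xi\|_1^2/4\ge\kappa_C^2/4$.

**Step 2: refining the cells.** Let $\Phi$ have the sets $C_\pm$ as its level sets, and let $C(X)$ and $A(X)$ be the cells containing $X$. Then $\Phi$ is a tree feature in $\mathcal I_{ad}$, and
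$$H(Y\mid\Phi)\le H(Y\mid C(X))-\tfrac14\,\mathbb E\,\kappa_{C(X)}^2.\tag{10}$$
Let the two partitions run through refining sequences that generate the Borel σ-fields. By martingale convergence, $p_{A(X)}\to p^*(X)$ and $p_{C(X)}\to p^I(X)$ almost surely. These vectors are bounded, and conditional expectation is a contraction in $L^1$. A second application of martingale convergence therefore gives $\Sigma_{C(X)}\to\Sigma(X_1)$ in $L^1$. Entropy and the least eigenvalue are continuous and bounded here, so the right side of (10) tends to $\beta-\gamma$.

**Step 3: coarse risks.** Each cell $C$ is determined by $X_1$, so $\theta_e=1$. For $e\notin J$, equation (6) shows that $(\Phi,Z_e)$ has the same law under $P^e$ and $P^*$. For $e\in J$, the coarse prediction $G_ef_\Phi$ equals $G_ep_C$ on $C$, and $(C(X),Z_e)$ has the same law under $P^e$ and $P^*$. In both cases $\mathcal R^e_{g_e}(f_\Phi)=\mathcal R^*_{g_e}(f_\Phi)$.

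Finally, a predictor with training risk below $V+\gamma\le\beta$ is not almost everywhere equal to $p^I$. By Section 2.1 it is not o.o.d. optimal. ∎

## Appendix C. Proof of Theorem 3.3

We choose the domains so that the correction in (3) cancels the first-order gain in training risk from moving away from $p^I$. Strong convexity of the loss then absorbs the second-order term.

**Step 1: an injective linear map.** By (5), there are vectors $b_e\in\mathbb R^{m_e}$ such that the vectors $G_e^\top b_e\in U_e$ span a space of dimension $\nu$. The subspace
$$N=\{v\in T_K:\ b_e\cdot G_ev=0\text{ for all }e\}$$
has dimension $K-1-\nu$. Since $r\ge K$, this is at most $\sum_e(m_e-1)$. Hence there are linear maps $L_e:\mathbb R^K\to T_{m_e}$ such that $v\mapsto(L_ev)_e$ is injective on $N$.

It follows that $v\mapsto(L_ev,\,-b_e\cdot G_ev)_e$ is an injective map from $T_K$ to $\bigoplus_e(T_{m_e}\times\mathbb R)$. Let $2\omega>0$ be its least singular value. Put $\Gamma=\sum_e\|L_e\|\,\|G_e\|$, and fix $\tau>0$ with $\tau\Gamma\le c^2\omega/4$. For $p\in\mathcal P_K$ and $v\in T_K$, define
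$$\lambda_e(p)=b_e+\tau L_ep,\qquad M_pv=\big(L_ev,\ -\lambda_e(p)\cdot G_ev\big)_e.$$
Since $\|p\|\le1$, the map $M_p$ differs from the previous one by at most $\tau\Gamma\le\omega$ in norm. Thus $\|M_pv\|\ge\omega\|v\|$ for all $p$ and $v$.

Now set
$$\varepsilon=\frac{c^2\omega}{1+1/\tau},\qquad\Lambda_e(p)=\frac1\varepsilon\Big(\lambda_e(p)-\big(\lambda_e(p)\cdot G_ep\big)\mathbf 1\Big).$$
These maps have degree at most two and depend only on the label maps and $c$. They satisfy
$$\Lambda_e(p)\cdot G_ep=0\qquad(p\in\mathcal P_K).\tag{11}$$

**Step 2: the domains.** Write $a=p^I(x)$ and $\ell_y(x)=p^*_y(x)/a_y-1$, and let $\Pi$ be the orthogonal projection onto $T_K$. Condition (C) gives $a_y\ge c$, so
$$\|\Pi\ell\|\le\big\|(p^*_y/a_y)_y\big\|\le1/c.$$
Also $\mathbb E[\ell\mid X_1]=0$. Define $w_e(x)\in T_{m_e}$ and $u_e(x)\in\mathbb R$ by
$$(w_e,u_e)_e=M_a(M_a^\top M_a)^{-1}\Pi\ell,$$
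where the inverse is taken on $T_K$. This vector has norm at most $1/(c\omega)$. Its conditional mean given $X_1$ is zero, because $M_a$ depends only on $x_1$. Taking its inner product with $M_av$ gives
$$\sum_e\big(w_e\cdot L_ev-u_e\,\lambda_e(a)\cdot G_ev\big)=\ell\cdot v\qquad(v\in T_K).\tag{12}$$

Put $\Delta_e(x)=w_e/\tau+u_eG_ea$. Then
$$\mathbf 1\cdot\Delta_e=u_e,\qquad\mathbb E[\Delta_e\mid X_1]=0,\qquad\varepsilon\|\Delta_e\|_\infty\le c.$$
Define
$$P^e(dx,y)=\mu(dx)\left(p^*_y(x)+\frac{\varepsilon\,\Delta_e(x)_{g_e(y)}}{|g_e^{-1}(g_e(y))|}\right).$$
This measure is nonnegative by (C), and its $(X_1,Y)$-marginal is that of $P^*$. Hence it is a probability measure in $\mathcal E$. Summing over each class gives
$$P^e(dx,Z_e=z)-P^*(dx,Z_e=z)=\varepsilon\,\Delta_e(x)_z\,\mu(dx).\tag{13}$$

**Step 3: the correction term.** Let $f$ be a predictor, and write $v=f(x)-a\in T_K$. Using $\mathbf 1\cdot\Delta_e=u_e$ and then $\lambda_e(f)=\lambda_e(a)+\tau L_ev$, we obtain
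$$\begin{aligned}\varepsilon\,\Lambda_e(f)\cdot\Delta_e&=\lambda_e(f)\cdot\big(w_e/\tau-u_eG_ev\big)\\&=\frac{\lambda_e(a)\cdot w_e}{\tau}+\big(w_e\cdot L_ev-u_e\,\lambda_e(a)\cdot G_ev\big)-\tau u_e\,(L_ev)\cdot(G_ev).\end{aligned}$$
The first term has mean zero, as $\mathbb E[w_e\mid X_1]=0$. The middle terms sum over $e$ to $\ell\cdot v$ by (12). The sum of the last terms is at most
$$\frac{\tau\Gamma}{c\omega}\|v\|^2\le\frac c4\|v\|^2$$
in absolute value. By (13),
$$\mathcal S(f)-\mathcal R^*(f)=\varepsilon\sum_e\mathbb E[\Lambda_e(f)\cdot\Delta_e]\ge\mathbb E[\ell\cdot v]-\frac c4\,\mathbb E\|v\|^2.\tag{14}$$

**Step 4: the training risk.** The second derivative of $-\log t$ is at least one on $(0,1]$. Hence
$$-\log f_y\ge-\log a_y-\frac{v_y}{a_y}+\frac{v_y^2}2,$$
and this also holds when $f_y=0$. Multiply by $p^*_y$, sum over $y$ and integrate. Using $p^*_y\ge c$ and $\sum_yv_y=0$, we get
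$$\mathcal R^*(f)\ge\beta-\mathbb E[\ell\cdot v]+\frac c2\,\mathbb E\|v\|^2.\tag{15}$$
Adding (14) and (15) proves (4) when $\mathcal R^*(f)$ is finite. Otherwise (4) is immediate, since the correction is bounded. The pair $(p^I(X),Y)$ has the same law in all domains, so $\mathcal S(p^I)=\beta$.

**Step 5: invariant features.** Let $\Phi\in\mathcal I_{ad}$. Under both $P^e$ and $P^*$, the conditional law of $Z_e$ given $\Phi$ is $G_ef_\Phi$. By (11), both expectations in each summand of (3) vanish. Thus $\mathcal S(f_\Phi)=H(Y\mid\Phi)$, and (4) gives
$$H(Y\mid\Phi)\ge\beta+\frac c4\,\mathbb E\|f_\Phi-p^I\|^2.$$
The projection onto $X_1$ attains $\beta$, so the domains identify $p^I$. ∎

## Appendix D. Proof of Proposition 5.1

Let $B$ be a non-null level set of $\Phi$, and let $\rho$ be the training law of $X_2$ given $B$. Then $p_B=(1-\delta)\rho+(\delta/K)\mathbf 1$. Let $t_B$ be the $(r+1)$-th largest entry of $\rho$.

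Suppose that $t_B>0$. Apply Lemma A.1 to $B$, and put $B_j=B\cap\{x_2=j\}$. Consider vectors $h$ supported on the indices of the $r+1$ largest entries of $\rho$. With sums over these indices, the $r$ homogeneous equations
$$\sum_jh_j=0,\qquad\sum_j\frac{h_j}{\rho_j}\,\sigma_i(B_j)=0\quad(i\in[r-1])$$
have a solution with $\|h\|_\infty=t_B$. Since its entries sum to zero, $\|h\|_1\ge2t_B$.

Split these sets $B_j$ in the proportions $(1\pm h_j/\rho_j)/2$, and split the other $B_j$ in half. This divides $B$ into two invariant sets of equal mass, with label distributions $p_B\pm(1-\delta)h$. By (9), the conditional entropy on $B$ falls by at least $2(1-\delta)^2t_B^2$.

Doing this on every level set with $t_B>0$ gives another finite-valued member of $\mathcal I_{ad}$. Near-optimality of $\Phi$ therefore implies $2(1-\delta)^2\,\mathbb E\,t_{B(X)}^2\le\eta$, where $B(X)$ is the level set containing $X$. In particular, $(1-\delta)\,\mathbb E\,t_{B(X)}\le\sqrt\eta$.

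At least $K-r$ entries of $p_B$ are at most $\delta/K+(1-\delta)t_B$. In the domain $P^0$, the label is uniform and independent of $X$. The loss is nonnegative, so Jensen's inequality gives
$$\mathcal R^{o.o.d.}(f_\Phi)\ge\mathcal R^0(f_\Phi)\ge\Big(1-\frac rK\Big)\,\mathbb E\Big[-\log\Big(\frac\delta K+(1-\delta)t_{B(X)}\Big)\Big]\ge\Big(1-\frac rK\Big)\log\frac1{\delta/K+\sqrt\eta}.\qquad∎$$
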